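# Domain Adaptation with Estimated Class Weights: Stability Is Equivalent to Statistical Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-weighted adversarial adaptation runs a feedback loop: class weights are estimated from the current features, and the features are aligned using the current weights. The true weights, paired with a representation satisfying generalized label shift (GLS), form a fixed point. We ask which weight estimators make that fixed point stable. For the population gradient dynamics with an optimal discriminator, we prove that it is stable for every feature extractor if and only if the estimator attains the Cramér–Rao bound, and we give sharp thresholds for all other estimators. The confusion-matrix estimator of the IWDAN algorithm qualifies only when the target classes are balanced. Otherwise it can miss the solution of a convex problem from almost every initialization, and it can be unstable for two Gaussians with an affine extractor. Global convergence requires more. Even with maximum likelihood, the weights can follow any prescribed smooth flow while the alignment loss stays small and constant. Essentially one estimator brings every model to rest: the one that minimizes the discriminator's own divergence.

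## 1 Introduction

Adversarial domain adaptation makes source and target features indistinguishable [6], which is harmful when the two domains have different class proportions. Tachet des Combes, Zhao, Wang and Gordon [20] instead align the target with a class-reweighted source. Their algorithm, IWDAN, estimates the weights during training from a confusion matrix [13], and they show that this estimate is exact under GLS. Before GLS is reached, however, misaligned features bias the weights, and biased weights in turn misalign the features. Lemmas 3.3 and B.1 of [20] address this feedback for a classifier with zero source error, the latter under an assumption on the trajectory itself. The general dynamics are left open.

Weight estimators are normally compared by their sampling error. In this paper, we ask what an estimator needs in order to be *safe inside the loop*, when data are unlimited and there is no sampling error at all. First, we show that the answer is nevertheless its statistical efficiency $e$. If $\iota$ is the fraction of information about the weights that survives not knowing the extractor, the sharp condition for stability is $e+\iota\ge1$. Second, for extractors that can imitate any change of weights, we find exactly how much averaging of the weights restores stability. Third, we show that the IWDAN estimator fails on convex and on Gaussian problems. Finally, we prove that confusion-matrix and likelihood estimators both allow arbitrary weight dynamics, and we identify the one estimator for which training always comes to rest.

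## 2 Preliminaries

**Notation** There are $k\ge2$ classes. Label distributions $\pi$ lie in the simplex $\Delta$, with their first $k-1$ entries as coordinates. The importance weights are $\mathbf w_y=\pi_y/\mathcal D_S(Y=y)$, so we work with $\pi$ directly. The true target proportions $\pi^*$ lie in the interior of $\Delta$. Except in Theorem 3.4, the feature space is a closed cube. We write $p_1,\dots,p_k$ for the source class-conditional feature densities, assumed linearly independent, and $q$ for the target feature density. The reweighted source is $p^\pi=\sum_y\pi_yp_y$. The Jensen–Shannon divergence $D$ is jointly convex and satisfies

$$
\frac{\delta D}{\delta q}=\frac12\log\frac{2q}{p+q},\qquad \frac{\delta D}{\delta p}=\frac12\log\frac{2p}{p+q},\qquad D(q,p)=\frac18\int\frac{(q-p)^2}{p}+O(\|q-p\|_\infty^3).\tag{1}
$$

**Importance-Weighted Alignment** A *model* consists of extractors $g_\theta$, indexed by an open subset of a Euclidean space, and a smooth function $R(\theta)$ collecting the classification loss and any regularizer. The induced densities $p_{y,\theta}$ and $q_\theta$ are positive and jointly smooth in $\theta$ and the feature. With an optimal discriminator, the alignment loss is, up to constants,

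$$\mathcal L(\theta,\pi)=D(q_\theta,p_\theta^\pi)$$

[20, Lemma A.1]. The conditional variant IWCDAN has the same loss, because its discriminator sees an injective function of the features.

We call $(\theta^*,\pi^*)$ a *true solution* if $\theta^*$ minimizes $R$ and $g_{\theta^*}$ satisfies GLS, meaning that each class has the same feature distribution in both domains. In that case $q_{\theta^*}=p^{\pi^*}_{\theta^*}$, and we denote this density by $p$.

**Weight Estimators** An *estimator* maps positive continuous densities to $T(q)=T(q;p_1,\dots,p_k)\in\Delta$ and satisfies $T(p^\pi)=\pi$. We require it to be locally Lipschitz in the supremum norm and smooth wherever its value is interior. Its derivative in $q$ at $p$ must have the form $\xi\mapsto\int\psi\,\xi$, for a bounded influence function $\psi$, which we center under $p$. Three examples are

$$
T_h(q)=\arg\min_{\pi\in\Delta}\Big\|\int h\,(q-p^\pi)\Big\|^2,\quad T_{\rm ML}(q)=\arg\max_{\pi\in\Delta}\int q\log p^\pi,\quad T_{\rm JS}(q)=\arg\min_{\pi\in\Delta}D(q,p^\pi).
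$$

Here $h$ is a soft or hard classifier with an invertible confusion matrix, and $T_h$ is the quadratic program of [20]. IWDAN uses soft predictions trained with a class-balanced cross-entropy, whose minimizer is $h_y=p_y/\sum_{y'}p_{y'}$. We write $T_{\rm bal}$ for the resulting estimator.

**The Training Loop** We study the continuous-time population version of Algorithm 1 of [20]:

$$
\dot\theta=-\nabla_\theta\big[\mathcal L(\theta,\pi)+R(\theta)\big],\qquad \tau\dot\pi=T(q_\theta)-\pi.\tag{2}
$$

The constant $\tau>0$ is the time scale of the moving average of the weights. Every true solution is an equilibrium. We call it *unstable* if the Jacobian of (2) has an eigenvalue with positive real part, and *spectrally stable* otherwise. It is *attracting* if all eigenvalues have negative real part, in which case nearby trajectories converge to it exponentially fast.

**Frozen-Source Models** Our stability results allow all densities to depend on $\theta$. Our counterexamples only need to move the target features, as in [22]. Any smooth family $q_\theta$ with $q_{\theta^*}=p^{\pi^*}$ comes from such a model. Indeed, place the two domains on disjoint copies of the cube, both with class conditionals $p_y$. Let $g_\theta$ be the identity on the source copy and the Knothe–Rosenblatt map from $p^{\pi^*}$ to $q_\theta$ on the target copy. This map is smooth, and at $\theta^*$ it is the identity, so GLS holds.

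## 3 Main Results

We first attach one number to the estimator and one to the extractor, and show that together they give the worst-case condition for local stability. We then give concrete failures of IWDAN, and finally turn to the global dynamics. All proofs are in Appendix A.

### 3.1 Efficiency and Identifiability

Fix a true solution. Inner products and adjoints refer to the space of centered functions in $L^2(p)$. Define

$$
Vb=\sum_{y<k}b_y\frac{p_y-p_k}{p},\qquad Ax=\frac{\partial_\theta(q_\theta-p_\theta^{\pi^*})|_{\theta^*}[x]}{p},\qquad Bu=\int\psi\,u\,p .
$$

The maps $V$ and $A$ describe the effects of changing the weights and the extractor, and $B$ describes the response of the estimator. The Fisher information for $\pi$ is $\mathcal I=V^*V$. The asymptotic covariance of $T$ under target sampling is $\Sigma=BB^*$.

**Definition 3.1 (Efficiency).** The efficiency of $T$ is
$$e=\min_{a\ne0}\frac{a^\top\mathcal I^{-1}a}{a^\top\Sigma a}\in(0,1].$$
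The estimator is *efficient* if $e=1$, that is, if it attains the Cramér–Rao bound.

**Definition 3.2 (Identifiability).** The identifiability of the model is
$$\iota=\min_{b\ne0}\ \min_x\frac{\|Vb-Ax\|^2}{\|Vb\|^2}\in[0,1].$$

A small $\iota$ means that the extractor can nearly imitate some change in class proportions.

**Lemma 3.1.** *$T_{\rm ML}$ and $T_{\rm JS}$ are efficient. $T_h$ is efficient if and only if the functions $h_y$ and the functions $p_y/p$ have the same span. This never holds for a hard classifier, and it holds for $T_{\rm bal}$ if and only if $\pi^*$ is uniform.*

### 3.2 Conditions for Stability

**Theorem 3.1 (Stability threshold).** *Fix $p_1,\dots,p_k$, $\pi^*$ and an estimator of efficiency $e$.*

1. *In every model with $e+\iota\ge1$, the true solution is spectrally stable for every $\tau$. It is attracting if $e+\iota>1$ and $\nabla_\theta^2(\mathcal L+R)$ is positive definite there.*
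2. *For every $\iota\in(0,1-e)$, there is a one-parameter model with identifiability $\iota$, $R=0$ and $\nabla_\theta^2\mathcal L>0$, whose true solution is unstable for every $\tau$.*

**Corollary 3.1.** *The true solution is spectrally stable in every model if and only if the estimator is efficient. For IWDAN, this happens if and only if the target label distribution is uniform.*

**Remark** Variance matters in a noiseless system because $1/\sqrt e$ is also the largest factor by which the estimator can amplify a misalignment of the features. The extractor converts at most a fraction $\sqrt{1-\iota}$ of the resulting weight error back into misalignment.

If the classes have disjoint supports, a perfect classifier meets the span condition of Lemma 3.1. The effect is therefore invisible under the zero-error assumption of the lemmas in [20]. For nearly separated classes and fixed $\pi^*$, the efficiency of $T_{\rm bal}$ is close to 1, and only extractors with small $\iota$ are at risk.

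At the extreme $\iota=0$ lie the *flexible* models, in which the range of $A$ contains that of $V$. For them, averaging the weights does help.

**Theorem 3.2 (The averaging that is needed).** *Fix $p_1,\dots,p_k$, $\pi^*$, an estimator, $\tau$ and $0<t_-\le t_+$. Consider the flexible models with $R=0$ in which the nonzero eigenvalues of $\nabla_\theta^2\mathcal L$ at the true solution lie in $[1/t_+,1/t_-]$. The true solution is spectrally stable in all of them if and only if*

$$
\sqrt e\ \ge\ \frac{t_+-t_-}{t_++t_-+2\tau}.\tag{3}
$$

**Remark** For badly conditioned models, (3) requires $\tau$ to be at least about $\frac12(e^{-1/2}-1)\,t_+$, where $t_+$ is the slowest relaxation time of the alignment. This is consistent with the observation in [20] that a moving average improves performance.

### 3.3 Failure on Convex and Gaussian Problems

An unstable true solution need not have a good equilibrium nearby. For two classes, let $\pi$ denote the proportion of class 1.

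**Theorem 3.3 (Global failure).** *Fix any $p_1,p_2$, any $\pi^*\in(0,\frac12)$ and any $\eta>0$. There is a one-parameter model with $R=0$ such that:*

1. *$\mathcal L$ is jointly convex in $(\theta,\pi)$ and vanishes only at the true solution.*
2. *With $T_{\rm bal}$, for every $\tau$ and almost every initialization, (2) converges to a point with either $\pi=0$ or $|\pi-\frac12|<\eta$. In the second case, $q_\theta$ ends within $2\eta$ of $p^{1/2}$ in total variation.*

**Remark** The algorithm concludes either that the minority class is absent or that the classes are nearly balanced. In the second case, a classifier whose two source class errors are at most $\beta$ has target error at least $\frac12-\pi^*-\frac\beta2-2\eta$. With oracle weights, the same model converges to the true solution from every initialization.

The extractors so far were designed to cause trouble. Instability also occurs for standard ones. Let $p_1=\mathcal N(\mu,1)$ and $p_2=\mathcal N(-\mu,1)$ on $\mathbb R$, with $\mu>0$. Freeze the source features and set $R=0$. Give the target inputs the same class conditionals, so that the identity extractor satisfies GLS.

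**Theorem 3.4 (Two Gaussians).** *In each of the following cases, for all sufficiently small $\pi^*>0$, the true solution is unstable for every $\tau$.*

1. *The target extractor is affine, $g_\theta(x)=x+\theta_0+\theta_1x$. Either $T=T_{\rm bal}$ and $\mu\le1$, or $T=T_h$ for the hard threshold at $0$ and $\mu\le2$.*
2. *The separation $\mu$ and the classifier in $T_h$ are arbitrary, and $g_\theta(x)=x+\chi(x/M)\sum_{j=0}^n\theta_jx^j$. Here $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$, $n$ is any of infinitely many degrees depending on $\mu$ and $h$, and $M$ is large enough.*

At $\mu=2$ the balanced Bayes error is only $2.3\%$. The proof depends only on the range of $A$, so no choice of per-parameter learning rates removes the instability.

### 3.4 Global Dynamics of the Weights

Corollary 3.1 suggests replacing the confusion matrix by maximum likelihood. This repairs the true solution, but does not control the dynamics elsewhere.

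**Theorem 3.5 (Arbitrary dynamics).** *Let $T$ be $T_{\rm ML}$, or $T_h$ for any classifier. Fix $p_1,\dots,p_k$, $\pi^*$, $\tau$ and $\eta>0$. Let $X$ be a smooth vector field on the interior of $\Delta$, and let $O\ni\pi^*$ be open with compact closure in that interior. There are $c>0$ and a model with $R=0$, parameters $\theta=(\vartheta,\rho)\in O\times\mathbb R$ and a true solution, such that:*

1. *The flow (2) is tangent to the manifold $\{\rho=1,\ \vartheta=\pi\}$, and nearby trajectories approach it exponentially fast while $\vartheta\in O$.*
2. *On this manifold, $\dot\pi=cX(\pi)$, and $\mathcal L$ is constant and smaller than $\eta$.*

**Remark** The weights can thus follow a limit cycle with three classes, and the Lorenz flow with four. A small, flat alignment loss does not certify that they have converged.

We say that an estimator *settles* if, in every model, $(\dot\theta,\dot\pi)\to0$ along every trajectory whose parameters stay in a compact set.

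**Theorem 3.6 (Only one estimator settles).**

1. *$T_{\rm JS}$ settles. Along (2), $\mathcal L+R$ is nonincreasing, and every trajectory staying in a compact set approaches its set of stationary points, subject to $\pi\in\Delta$.*
2. *Fix $p_1,\dots,p_k$, and suppose $T(q)\ne T_{\rm JS}(q)$ for some $q$ at which $T_{\rm JS}(q)$ is interior. Then $T$ does not settle. For every $\pi^*$ and $\tau$, there is a two-parameter model with a true solution in which, from an open set of initializations, $\theta$ stays bounded and the weights oscillate forever.*

The model in part 2 uses a regularizer $R$ chosen according to $T$. Theorem 3.5 shows that, for $k\ge3$, the estimators $T_h$ and $T_{\rm ML}$ fail to settle even with $R=0$.

## 4 Practical Implementation

The results suggest two changes to the weight update.

**Reweighting the Predictions** Before accumulating the confusion matrix and the target predictions, replace the balanced posterior $h$ by
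$$h^\pi_y=\frac{\pi_yh_y}{\sum_{y'}\pi_{y'}h_{y'}},$$
where $\pi$ is the current estimate. This is the prior correction of [17]. Since $T_{h^\pi}(p^{\pi^*})=\pi^*$ for every interior $\pi$, the dependence on $\pi$ drops out of the linearization. Moreover $h_y^{\pi^*}=\pi_y^*p_y/p$, so Lemma 3.1 gives $e=1$. By Theorem 3.1, the true solution becomes spectrally stable in every model. This guarantee requires $h$ to be the exact posterior.

**Reading the Weights from the Discriminator** Let $d^*=p^\pi/(p^\pi+q)$ be the optimal discriminator. By (1),
$$\partial_{\pi_y}\mathcal L=\tfrac12\big(\mathbb E_{p_y}\log d^*-\mathbb E_{p_k}\log d^*\big).$$
Per-class averages of the log-discriminator on source data therefore give the gradient of the convex problem defining $T_{\rm JS}$. In the model of Theorem 3.3, this estimator reaches the true solution from every initialization, by convexity and Theorem 3.6.

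**Table 1: Guarantees that hold over all models.**

| Estimator | True solution spectrally stable | Settles |
|---|---|---|
| Hard confusion matrix | No | No |
| $T_{\rm bal}$ (IWDAN) | Only for uniform $\pi^*$ | No |
| $T_{\rm ML}$ | Yes | No |
| $T_{\rm JS}$ | Yes | Yes |

## 5 Related Work

Theory for GLS after [20] has mostly concerned solutions of the alignment problem. Kirchmeyer et al. [11] prove uniqueness and risk bounds for a transport formulation, and train it with the same quadratic program in the loop. Luo and Ren [14] prove upper and lower error bounds and study convergence of the weights empirically. Acuna et al. [1] analyze instability caused by discretizing the unweighted adversarial game. The instability studied here is present in continuous time with an optimal discriminator. Minimizing one objective over both weights and features was proposed in [3, 23], and estimating class proportions by minimum divergence in [5]. Part 1 of Theorem 3.6 is the standard descent argument for such schemes; the new part is its converse.

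For fixed features, the statistical advantage of likelihood methods over confusion matrices is well documented [2, 7], and Tian et al. [21] design moment estimators through influence functions. The efficiency of minimum-divergence estimators is classical [12]. These works do not feed the estimate back into the representation.

The closest precedents for our local analysis concern iterated estimation in statistics and econometrics. Information-dominance conditions are sufficient for convergence of backfitting schemes [15, 19], and part 1 of Theorem 3.1 is a condition of that kind. Iterated pseudo-likelihood can be unstable at the truth [16]. Relaxation can stabilize it [10], and an efficient variant is locally convergent [4]. We are not aware of an earlier proof that efficiency is necessary for stability in all models, or of the sharp thresholds above. As $\tau\to0$, the right side of (3) becomes the constant of Wielandt's inequality. Theorem 3.5 is in the spirit of Smale's universality theorem for competing species [18]. The idea of producing cycles from a non-integrable differential form comes from revealed preference theory [9].

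## 6 Conclusion and Future Work

An estimator that is exact under GLS can still drive training away from GLS. Local stability for all extractors is equivalent to efficiency, and coming to rest in all models forces the estimator to minimize the alignment divergence.

**Extensions** Our results concern the idealized dynamics (2). We have run no experiments, and we do not know how often deep networks fall below the thresholds. Minibatch noise, imperfect discriminators and kernel-based alignment remain to be treated. Settling also does not imply reaching the true weights, which unlabeled data need not identify.

## Broader Impact

One of the failures in Theorem 3.3 assigns weight zero to a minority class. When rare classes matter, their estimated weights should be monitored separately from the alignment loss.

## A Omitted Proofs

### A.1 Linearization

Differentiating $T(p^\pi)=\pi$ gives $BV=I$. Hence $\Pi=VB$ is a projection, possibly oblique, onto $\mathcal V=\operatorname{ran}V$, and
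$$\|\Pi\|^2=\lambda_{\max}(V\Sigma V^*)=\lambda_{\max}(\Sigma\mathcal I)=1/e.$$

The map $\theta\mapsto T(p_\theta^{\pi^*};p_{1,\theta},\dots,p_{k,\theta})$ is constant. Subtracting its derivative shows that $\theta\mapsto T(q_\theta;p_{1,\theta},\dots,p_{k,\theta})$ has derivative $BA$ at $\theta^*$. By (1), $\mathcal L(\theta^*+x,\pi^*+b)=\frac18\|Ax-Vb\|^2$ to second order. With $H=\nabla^2R(\theta^*)\succeq0$, the eigenvalue equations of (2) are therefore

$$
\lambda x=-\tfrac14A^*(Ax-Vb)-Hx,\qquad(1+\tau\lambda)\,b=BAx.\tag{4}
$$

**Lemma A.1.** *If $e<1$, there are unit vectors $v\in\mathcal V$ and $n\perp\mathcal V$ with $\Pi n=\sqrt{1/e-1}\;v$. Moreover, $n$ is a limit of smooth centered unit vectors orthogonal to $\mathcal V$.*

*Proof.* Take a unit vector $v$ with $\Pi\Pi^*v=v/e$; it lies in $\mathcal V$. Since $\Pi$ is the identity on $\mathcal V$, the vector $\Pi^*v-v$ is orthogonal to $\mathcal V$. Its squared norm is $1/e-1$, and its image under $\Pi$ is $(1/e-1)v$. Normalize it to get $n$. Smooth functions are dense, and projecting away $\mathcal V$ and the constants preserves smoothness. ∎

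### A.2 Proof of Lemma 3.1

A projection has norm 1 exactly when it is orthogonal. So $e=1$ if and only if the components of $\psi$ span $\mathcal V$. Linearizing the first-order conditions of $T_{\rm ML}$ or $T_{\rm JS}$ at $q=p(1+u)$ gives $V^*(u-Vb)=0$, so for both of them $\Pi$ is orthogonal.

Near $p$, the estimate $T_h(q)$ is an invertible linear function of $\int hq$, and $\sum_yh_y=1$. The components of $\psi$ and the constants thus span the same space as the $h_y$. Likewise, $\mathcal V$ and the constants span $W/p$, where $W=\operatorname{span}(p_1,\dots,p_k)$. This proves the span condition. A hard classifier violates it, since $p_1/p$ is continuous and nonconstant.

For $T_{\rm bal}$, the condition reads $W/\bar p=W/p$, where $\bar p=\frac1k\sum_yp_y$. It holds if $\pi^*$ is uniform. Conversely, it makes $W$ invariant under multiplication by $m=\bar p/p$. The functions $p,mp,\dots,m^kp$ are then linearly dependent, so $m$ takes finitely many values. By continuity $m$ is constant. Hence $p=\bar p$, and $\pi^*$ is uniform. ∎

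### A.3 Proof of Theorem 3.1

*Part 1.* Let $(x,b)\neq0$ solve (4) with $\operatorname{Re}\lambda\ge0$. The second equation gives $x\ne0$ and $\|Vb\|\le\|Ax\|/\sqrt e$. By the definition of $\iota$, the orthogonal projection onto $\operatorname{ran}A$ has norm $\sqrt{1-\iota}$ on $\mathcal V$. Pairing the first equation with $x$ yields

$$
\operatorname{Re}\lambda\,|x|^2+x^*Hx+\tfrac14\|Ax\|^2=\tfrac14\operatorname{Re}\langle Vb,Ax\rangle\le\tfrac14\sqrt{\frac{1-\iota}{e}}\,\|Ax\|^2 .
$$

If $e+\iota\ge1$, this forces $\operatorname{Re}\lambda=0$. If $e+\iota>1$, it also forces $Ax=0$ and $Hx=0$. That is impossible when $\nabla_\theta^2(\mathcal L+R)=\frac14A^*A+H$ is positive definite.

*Part 2.* With $v,n$ from Lemma A.1, put $s=\sqrt{1-\iota}\,v+\sqrt\iota\,n$. Then
$$\Gamma:=\langle s,\Pi s\rangle=1-\iota+\sqrt{\iota(1-\iota)(1/e-1)},$$
which exceeds 1 because $1-\iota>e$. Replace $n$ by a smooth approximation as in Lemma A.1, keeping $\Gamma>1$.

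The model $q_\theta=p(1+\theta s)$, for $\theta$ near $0$, has identifiability $\iota$ and $\nabla^2_\theta\mathcal L=\frac14$ at the true solution. Equations (4) hold with $x=1$ and $b=Bs/(1+\tau\lambda)$ whenever $(1+4\lambda)(1+\tau\lambda)=\Gamma$. This equation has a positive root for every $\tau$. ∎

Corollary 3.1 follows from the two parts and Lemma 3.1.

### A.4 Proof of Theorem 3.2

Let $L=\frac14AA^*$, restricted to $\operatorname{ran}A\supseteq\mathcal V$. Its spectrum lies in $[1/t_+,1/t_-]$. Suppose $(x,b)\ne0$ solves (4) with $\operatorname{Re}\lambda>0$, and put $u=Ax$ and $w=Vb$. Then $\lambda u=-L(u-w)$ and $\tau\lambda w=\Pi(u-w)$. Equivalently,

$$
u=w-\lambda(L+\lambda)^{-1}w,\qquad M(\lambda)w:=\tau w+\Pi(L+\lambda)^{-1}w=0.\tag{5}
$$

Here $w\ne0$, since otherwise $u=0$, $b=0$ and $\lambda x=0$.

*Sufficiency.* Let $a$ and $r$ be the midpoint and half-length of $[1/t_+,1/t_-]$. Put $z=a+\lambda$ and $N=|z|^2-r^2>a^2-r^2$. Inversion maps the disc with center $z$ and radius $r$ onto the disc with center $\bar z/N$ and radius $r/N$. Since $L$ is self-adjoint, $\|N(L+\lambda)^{-1}-\bar z\|\le r$. By (5),
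$$(\tau N+\bar z)w=-\Pi\big(N(L+\lambda)^{-1}-\bar z\big)w,$$
and therefore
$$r/\sqrt e\ \ge\ |\tau N+\bar z|\ >\ \tau(a^2-r^2)+a.$$
Multiplying by $2t_+t_-$ gives $(t_+-t_-)/\sqrt e>2\tau+t_++t_-$, so (3) fails.

*Necessity.* Suppose (3) fails, so that $e<1$. Take $v,n$ from Lemma A.1. On $\mathcal V\oplus\mathbb Rn$, let $U$ be the hyperplane reflection exchanging $v$ and $\sqrt e\,v+\sqrt{1-e}\,n$, and define
$$L^{-1}=\tfrac12(t_++t_-)I-\tfrac12(t_+-t_-)U.$$
Its eigenvalues are $t_-$ and $t_+$. We have $\Pi Uv=v/\sqrt e$. Thus $M(0)$, acting on $\mathcal V$, has the eigenvalue
$$\tau+\tfrac12(t_++t_-)-\tfrac12(t_+-t_-)/\sqrt e<0$$
on $v$, and the eigenvalue $\tau+t_->0$ on the orthogonal complement of $v$. So $\det M(0)<0$, and this persists when $n$ is replaced by a close smooth approximation.

As $\lambda\to+\infty$, $\det M(\lambda)\to\tau^{k-1}>0$. Hence (5) has a solution with $\lambda>0$ and $w\neq0$. Identify the parameter space with $\mathcal V\oplus\mathbb Rn$, and take $A=2L^{1/2}$ and $q_\theta=p(1+A\theta)$ near $0$. This model is flexible, and $x=A^{-1}u$, $b=Bw$ solve (4). ∎

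### A.5 Proof of Theorem 3.3

*The model.* Put $\bar p=(p_1+p_2)/2$ and $r=(p_1-p_2)/(p_1+p_2)$. The support of the law of $r$ under $\bar p$ is a nondegenerate compact interval in $(-1,1)$. Let $P$ be the monic quadratic orthogonal to all affine functions under this law. It has two distinct roots inside the interval. Set $\xi=\bar p\,P(r)$ and
$$q_\theta=p^\theta-\epsilon(\theta-\pi^*)\xi,\qquad\theta\in(-a,1+a).$$
We choose $a>0$ so that $p^\theta>0$ on the closed interval, and then take $\epsilon>0$ small.

Both $q_\theta$ and $p^\pi$ are affine in the parameters, so $\mathcal L$ is jointly convex. The functions $\xi$ and $p_1-p_2$ are linearly independent, so $\mathcal L$ vanishes only at $\theta=\pi=\pi^*$. The balanced posterior is affine in $r$, so $\int h\xi=0$. Therefore $T_{\rm bal}(q_\theta)$ equals $\theta$ clipped to $[0,1]$.

*A sign computation.* For $\pi\in[0,1]$, define
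$$m(\pi)=\int\xi\,\frac{p_1-p_2}{p^\pi}=\int\bar p\,P(r)\,\varphi_\pi(r),\qquad\varphi_\pi(r)=\frac{2r}{1+(2\pi-1)r}.$$
Subtracting from $\varphi_\pi$ its affine interpolant at the roots of $P$ leaves the integral unchanged. The remainder is $\frac12P(r)\varphi_\pi''(r')$ for some intermediate point $r'$. Since $\varphi_\pi''$ has the sign of $1-2\pi$, so does $m(\pi)$.

*Convergence.* By (1),
$$\dot\theta=G(\theta,\pi):=-\frac12\int(p_1-p_2-\epsilon\xi)\log\frac{2q_\theta}{q_\theta+p^\pi}.$$
At $\epsilon=0$ we have $\partial_\theta G<0<\partial_\pi G$ and $G(\pi,\pi)=0$, hence also $G(-a,\pi)>0>G(1+a,\pi)$. By compactness, the strict inequalities persist for small $\epsilon$. In particular, trajectories stay in the parameter interval.

We now use the standard argument for planar cooperative systems [8]. The velocity $(\dot\theta,\dot\pi)$ solves, almost everywhere, a linear system with bounded coefficients and nonnegative off-diagonal entries. The closed quadrants $(+,+)$ and $(-,-)$ are therefore forward invariant. A velocity that never enters them stays in one of the other two open quadrants. In every case both coordinates are eventually monotone, so the trajectory converges to an equilibrium.

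*The equilibria.* Expanding the logarithm gives, uniformly for $\theta\in[0,1]$,
$$G(\theta,\theta)=\tfrac\epsilon4(\theta-\pi^*)\big(m(\theta)+O(\epsilon)\big).$$
For small $\epsilon$, an equilibrium with $\theta\in(0,1)$ thus has $\pi=\theta$, and either $\pi=\pi^*$ or $|\pi-\frac12|<\eta$. An equilibrium with $\theta\le0$ has $\pi=0$. There is none with $\theta\ge1$, because there $G(\theta,1)\le G(1,1)<0$.

At the true solution, the Jacobian has determinant
$$-\frac{\partial_\theta G+\partial_\pi G}{\tau}=-\frac{\epsilon}{4\tau}\big(m(\pi^*)+O(\epsilon)\big)<0.$$
It is a hyperbolic saddle. Its basin is a countable union of Lipschitz images of pieces of its local stable curve, and so has measure zero. Finally, taking $\epsilon\|\xi\|_1\le\eta$ gives the total variation claim. ∎

### A.6 Proof of Theorem 3.4

Near $\theta=0$, each parameter derivative of $q_\theta$ is bounded by a polynomial times $q_\theta$, and $|\log(q_\theta/p^\pi)|$ grows at most quadratically. We may therefore differentiate under the integrals, and (4) remains valid.

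*A criterion.* Let $v=(p_1-p_2)/p$, and let $P$ be the orthogonal projection onto $\operatorname{ran}A$. For $b=1$ and $\lambda>0$, equations (4) reduce to
$$1+\tau\lambda=BA(4\lambda+A^*A)^{-1}A^*v.$$
The right side tends to $\Gamma:=BPv$ as $\lambda\to0$, and to $0$ as $\lambda\to\infty$. So $\Gamma>1$ implies instability for every $\tau$.

*The limit of $\Gamma$.* Here $Bu=\int h_1up\,\big/\int h_1(p_1-p_2)$. The range of $A$ is spanned by
$$s_j=-\big(\chi(x/M)\,x^jp\big)'/p,\qquad0\le j\le n,$$
with $n=1$ and no cutoff in the affine case. Since $|p'/p|\le|x|+\mu$, these functions have polynomial bounds that are uniform in $\pi^*$ and $M\ge1$.

The number $\Gamma$ is determined by the quantities $\int s_is_jp$, $\int s_j(p_1-p_2)$ and $Bs_j$. All of them converge, by dominated convergence, as $\pi^*\to0$ and $M\to\infty$. The limits of the $s_j$ form a basis of the polynomials of degree at most $n+1$ that are centered under $p_2$. In terms of Hermite polynomials,
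$$p_1/p_2-1=\sum_{j\ge1}\frac{(2\mu)^j}{j!}\mathrm{He}_j(x+\mu).$$
Let $\phi$ be the standard normal density, and put $F(t)=\int h_1(x)\phi(x-t)\,dx$. Then $F^{(j)}(-\mu)=\int h_1\,\mathrm{He}_j(x+\mu)\,p_2$. Hence $\Gamma$ tends to

$$
\Gamma_n=\frac{\sum_{j=1}^{n+1}(2\mu)^jF^{(j)}(-\mu)/j!}{F(\mu)-F(-\mu)} .
$$

It remains to show that $\Gamma_n>1$.

*Case 1, soft predictions.* The derivative of the logistic function $h_1$ is a symmetric unimodal density, hence a mixture of uniform densities on intervals $[-a,a]$. So $F'''(t)$ is a mixture of the even functions
$$\frac{(t-a)\phi(t-a)-(t+a)\phi(t+a)}{2a}.$$
For $0\le t\le1$ each of them is negative. This is clear when $a\ge t$, and for $a<t$ it follows from
$$\log\frac{t+a}{t-a}>\frac{2a}t\ge2at=\log\frac{\phi(t-a)}{\phi(t+a)}.$$
Thus $F'''<0$ on $[-\mu,\mu]$ when $\mu\le1$. Taylor's theorem gives $\Gamma_1>1$.

*Case 1, hard predictions.* Now $F$ is the normal distribution function $\Phi$. The inequality $\Gamma_1>1$ is equivalent to
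$$(\mu+\mu^3)\phi(\mu)-\Phi(\mu)+\tfrac12>0.$$
The left side vanishes at $0$ and has derivative $\mu^2(2-\mu^2)\phi(\mu)$. It is positive at $2$, because $10\phi(2)>\frac12$. It is therefore positive on $(0,2]$.

*Case 2.* The function
$$E(z)=\frac{F(-\mu+2\mu z)-F(-\mu)}{F(\mu)-F(-\mu)}$$
is entire and bounded on $\mathbb R$, with $E(0)=0$ and $E(1)=1$. So $K(z)=(1-E(z))/(1-z)$ is entire, satisfies $K(0)=1$, and tends to $0$ as $z\to+\infty$. Its Taylor coefficient of order $n+1$ is $1-\Gamma_n$. If only finitely many coefficients were negative, $K$ would be a nonzero polynomial or would tend to $+\infty$. Both are impossible, so $\Gamma_n>1$ for infinitely many $n$. ∎

### A.7 Proof of Theorem 3.5

*Step 1: perturbations that the estimator does not see.* Let $\mathbf p(z)=(p_1(z),\dots,p_k(z))$. The vector $\mathbf 1=\int\mathbf p$ is interior to the convex cone generated by the $\mathbf p(z)$. Otherwise, a nonzero linear functional would be nonnegative on every $\mathbf p(z)$ and nonpositive on $\mathbf 1$. It would then vanish on every $\mathbf p(z)$, contradicting linear independence. Enclosing $\mathbf 1$ in a small simplex inside the cone, we find finitely many points $z_j$ such that $\mathbf 1$ is interior to the cone of the $\mathbf p(z_j)$.

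Choose smooth functions $u_j$ with small disjoint supports near the $z_j$, with $\int u_j^2=1$ and $\int u_jp_y=0$ for all $y$. If $T=T_h$, require also $\int u_jp_yh_{y'}=0$ for all $y,y'$. The orthogonality requirements are finitely many linear conditions, so such functions exist.

The vectors $\sigma_j=\int u_j^2\,\mathbf p$ are close to the $\mathbf p(z_j)$, so $\mathbf 1$ is interior to their cone as well. Hence there are affine functions $\alpha_j$, positive near $0\in\mathbb R^k$, with $\sum_j\alpha_j(x)\sigma_j=\mathbf 1+x$. Put $u_x=\sum_j\sqrt{\alpha_j(x)}\,u_j$. For interior $\nu$ and small $\epsilon$,

$$
\int p_yu_x^2=1+x_y,\qquad T\big(p^\nu(1+\epsilon u_x)\big)=\nu.\tag{6}
$$

To check the second identity, write $q=p^\nu(1+\epsilon u_x)$. For $T_h$, it follows from $\int h(q-p^\nu)=0$. For $T_{\rm ML}$, it follows from $\int qp_y/p^\nu=1$ for all $y$.

*Step 2: prescribing the flow.* For small $\epsilon,\gamma>0$, put $c=\epsilon^2\gamma$ and

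$$
q_\vartheta=p^{\vartheta+\tau\epsilon^2\gamma X(\vartheta)}\,(1+\epsilon u_x).\tag{7}
$$

We choose $x=x(\vartheta)$ to solve the $k$ equations

$$
D(q_\vartheta,p^\vartheta)=\epsilon^2/8,\qquad\nabla_\pi D(q_\vartheta,p^\pi)\big|_{\pi=\vartheta}=\epsilon^2\gamma X(\vartheta).\tag{8}
$$

Both left sides are smooth in $(\epsilon,\gamma,x,\vartheta)$ and are $O(\epsilon^2)$. For the second one, this uses $\int p_yu_x=0$. The equations therefore remain smooth after division by $\epsilon^2$. Use (1), (6) and the expansion
$$\tfrac12\log\frac2{2+\epsilon u}=-\frac{\epsilon u}4+\frac{\epsilon^2u^2}{16}+O(\epsilon^3).$$
At $\epsilon=\gamma=0$, the divided equations become
$$\tfrac18\sum_{y=1}^k\vartheta_yx_y=0,\qquad\tfrac1{16}(x_y-x_k)=0\quad(y<k).$$
This linear system is invertible. By the implicit function theorem and compactness, (8) has a small smooth solution $x(\vartheta)$ on a neighborhood of $\overline O$ for all small $\epsilon,\gamma$, with uniformly bounded derivatives.

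Differentiating the first identity of (8) in $\vartheta$ gives $\nabla_\vartheta\mathcal L=-\nabla_\pi\mathcal L$ at $\pi=\vartheta$. So $\dot\vartheta=cX(\vartheta)$ there. By (6) and (7), we also have $\dot\pi=cX(\vartheta)$. The loss equals $\epsilon^2/8$, which is below $\eta$ for small $\epsilon$.

*Step 3: the true solution and attraction.* Take a smooth $\chi:\mathbb R\to[0,2]$ with $\chi(0)=0$, $\chi(1)=1$, $\chi'(1)=0$ and $\chi''(1)>0$. Define $q_{(\vartheta,\rho)}$ by replacing $\epsilon$ with $a=\epsilon\chi(\rho)$ in (7), keeping $x(\vartheta)$ unchanged. Then $\theta^*=(\pi^*,0)$ gives a true solution, and $\{\rho=1\}$ is invariant.

Since $\chi'(1)=0$, the transverse variables $\rho-1$ and $\delta=\vartheta-\pi$ decouple to first order. At $\pi=\vartheta$, the loss is $\frac18a^2(1+\sum_y\vartheta_yx_y)+O(a^3)$, and its derivative in $a$ is positive at $a=\epsilon$. So $\rho-1$ contracts at a uniformly positive rate. The linearized equation for $\delta$ is
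$$\dot\delta=-\big(\tfrac14\mathcal I_\vartheta+\tau^{-1}I+O(\epsilon)\big)\delta,$$
where $\mathcal I_\vartheta$ is the Fisher information at $\vartheta$. Hence $|\delta|^2+(\rho-1)^2$ decays exponentially near the manifold. ∎

For $q=p^\nu(1+\epsilon u_x)$ with $x_1\ne x_k$ and small $\epsilon$, the same expansion shows that $T_{\rm JS}(q)$ is interior and differs from $T(q)=\nu$. So part 2 of Theorem 3.6 applies to $T_h$ and $T_{\rm ML}$ for every $k\ge2$, as recorded in Table 1.

### A.8 Proof of Theorem 3.6

*Part 1.* By convexity in $\pi$,
$$\frac{d}{dt}(\mathcal L+R)\le-|\dot\theta|^2-\frac1\tau\Big(\mathcal L(\theta,\pi)-\min_{\pi'\in\Delta}\mathcal L(\theta,\pi')\Big).$$
Since $\mathcal L$ is strictly convex in $\pi$, the right side vanishes only at equilibria of (2). These are the constrained stationary points of $\mathcal L+R$. LaSalle's invariance principle gives the claim.

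*Part 2.* On the open set of densities where $T$ is interior, define
$$a(q)=\nabla_\pi D(q,p^\pi)\big|_{\pi=T(q)},\qquad\alpha=a\cdot dT.$$
On this set, $a(q)=0$ exactly when $T(q)=T_{\rm JS}(q)$.

*Step 1: the one-form $\alpha$ is not closed.* Suppose it is closed, so that $da[\xi]\cdot dT[\zeta]=da[\zeta]\cdot dT[\xi]$ for all directions $\xi,\zeta$. Wherever $dT$ is onto, $da$ then vanishes on $\ker dT$. By the submersion theorem, near each such point

$$a=\varphi\circ T\quad\text{for some function }\varphi.\tag{9}$$

Take $q$ as in the statement, and put $\nu=T_{\rm JS}(q)$ and $\ell=\log\frac{q+p^\nu}{2p^\nu}$. The first-order condition for $\nu$ is $\int(p_y-p_k)\ell=0$ for all $y$. For $t\in[0,1]$, define
$$q_t=p^\nu\big(2e^{t\ell}/Z_t-1\big),\qquad Z_t=\int p^\nu e^{t\ell}.$$
Jensen's inequality gives $Z_t\le1$, and $e^{t\ell}>\frac12$. So the $q_t$ are positive densities joining $q_0=p^\nu$ to $q_1=q$. They satisfy the same first-order condition, and hence $T_{\rm JS}(q_t)=\nu$.

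Moreover, $dT_{\rm JS}(q_t)$ is onto. Up to an invertible matrix, it sends a direction $\xi$ with $\int\xi=0$ to the integrals of $\xi$ against $(p_y-p_k)/(q_t+p^\nu)$, for $y<k$. These functions are independent modulo constants. Indeed, integrating a relation $\sum_yb_y(p_y-p_k)=c\,(q_t+p^\nu)$ gives $c=0$, and then $b=0$.

Let $J$ be the set of $t\in[0,1]$ such that $T=T_{\rm JS}$ on a neighborhood of $q_t$. It is open. It contains $0$, because (9) applies at $p^\nu$ and $\varphi(\pi)=a(p^\pi)=0$ for $\pi$ near $\nu$.

To see that $J$ is closed, let $t_n\in J$ tend to $t$. By continuity, $T(q_t)=\nu$ and $dT(q_t)=dT_{\rm JS}(q_t)$. So (9) holds on a neighborhood of $q_t$, which contains some $q_{t_n}$. Near $q_{t_n}$ we have $a=0$, and $T$ maps neighborhoods of $q_{t_n}$ onto neighborhoods of $\nu$. Thus $\varphi=0$ near $\nu$, and $t\in J$.

It follows that $1\in J$, which contradicts $T(q)\ne T_{\rm JS}(q)$.

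*Step 2: building the oscillation.* We now know that $d\alpha$ is nonzero at some density and on some pair of directions. By approximation, all three can be taken smooth. Stokes' theorem gives a smooth loop of densities $q^s$, $s\in\mathbb R/\mathbb Z$, with $\oint\alpha=\beta>0$. In particular, $\nu(s)=T(q^s)$ is not constant.

Put $W(s,\pi)=\partial_sD(q^s,p^\pi)$. The derivative of the periodic function $D(q^s,p^{\nu(s)})$ is $W(s,\nu(s))+\alpha(\partial_sq^s)$. Hence $W(s,\nu(s))$ has mean $-\beta$, and there is a positive periodic function $R_0$ with
$$R_0'(s)=-W(s,\nu(s))-\beta.$$

Use polar coordinates $(\rho,s)$ on the parameter plane, with the angle $s$ measured in turns. For a large $N$, take a smooth cutoff $\chi(\rho)\in[0,1]$ that vanishes near $0$ and equals $1$ for $\rho\ge N-1$. Define
$$q_\theta=\chi q^s+(1-\chi)p^{\pi^*},\qquad R=\chi\cdot\big(R_0(s)+\tfrac12(\rho-N)^2\big).$$
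The origin gives a true solution. On the annulus $|\rho-N|<1$, the system (2) reads
$$\dot\rho=N-\rho,\qquad C\rho^2\dot s=\beta+W(s,\nu(s))-W(s,\pi),\qquad\tau\dot\pi=\nu(s)-\pi,$$
where $C$ is the squared length of the unit circle.

The annulus is forward invariant, and on it $|\dot s|=O(N^{-2})$. The last equation then gives $\limsup_{t\to\infty}|\pi-\nu(s)|=O(\tau N^{-2})$. For large $N$, every trajectory starting in the annulus eventually satisfies $C\rho^2\dot s\ge\beta/2$, with $|\pi-\nu(s)|$ below a third of the diameter of the loop $\nu$. So $s$ winds forever, the velocity stays away from zero, and $\pi$ does not converge. ∎
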